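\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsthm}
\usepackage[centertags]{amsmath}
\usepackage{bm}

\newcommand{\vvec}{\textrm{vec}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\hx}{\widehat{\bm{x}}}
\newcommand{\ox}{\bar{\bm{x}}}
\newcommand{\FH}{\bm{F}^{\top}\bm{H}}

\newtheorem*{teorema}{{\sc Theorem}}
\newtheorem{lema}{{\sc Lemma}}

\title{Second-order bias in multivariate regression models with general parameterization and arbitrary parameter space}
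\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper obtains the second-order bias of maximum likelihood estimators in normal and elliptical
regression models whose location and scale share parameters, without assuming that the true value is
a regular point. The parameter space may be any closed subset of a compact smooth model, and the
log-likelihood may carry a nonconvex or discontinuous penalty. Boundary points, singular points and
estimation after model selection are thus covered. We show that the bias consists of a term of order
$n^{-1/2}$, an explicit term of order $n^{-1}$ and a remainder of order $n^{-3/2}$, uniformly in the
true value, the parameter space and the penalty. The order of the remainder cannot be improved. At
regular points the formula reduces to that of Patriota and Lemonte. Closed forms are given for an
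inequality constraint and for selection by AIC, and the formula is compared with the exact bias in
an errors-in-variables model.
\end{abstract}

\section{Introduction}

Many multivariate regression models come with restrictions on their parameters. Variance components
are nonnegative, latent covariance matrices are positive semidefinite, and the covariance matrices
of a factor model form a set with singular points. Further restrictions arise when a submodel is
chosen from the data. In small samples, where the bias of the maximum likelihood estimator (MLE)
matters most, the true value often lies within a few standard errors of a point where the restrictions
take effect. The MLE then fails to solve the likelihood equations with appreciable probability, and
the usual bias formulae do not apply.

For regular models the theory is well developed. \cite{CoxSnell} give the general $n^{-1}$ term of
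the bias. \cite{Box} treats nonlinear regression, \cite{CordMcC} generalized linear models and
\cite{CordKlein} ARMA models. \cite{PL} consider independent normal vectors whose mean and covariance
matrix depend on common parameters, and show that the $n^{-1}$ bias is the coefficient vector of a
weighted least-squares regression. \cite{MFP} extend that theorem to elliptical errors. These two
papers are the closest to ours. In other directions, \cite{Firth} and \cite{KosLun} remove the $n^{-1}$
term by adjusting the estimating equations, \cite{Makalic} add a smooth penalty to the Cox--Snell
expansion, and \cite{KolZhi} and \cite{Chang} construct higher-order corrections for smooth
functionals in high dimension. These results rest on smooth expansions of the estimator.

For nonregular models the general results are of first order. \cite{Chernoff}, \cite{SelfLiang},
\cite{Geyer} and \cite{Andrews} describe the limit at a boundary point through the projection of a
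normal vector on a cone, and \cite{Drton} studies singular points. \cite{KnightFu} and \cite{Hjort}
obtain limit laws for lasso-type and post-selection estimators, while \cite{Potscher} give exact
distributions in orthogonal normal linear regression. Inference near a boundary is studied by
\cite{Stern} and, more recently, by \cite{Shedden}. The review of \cite{Brazzale} points to the
saddlepoint approximation of \cite{Castillo} as a rare higher-order result. A limit law, even with
rate of convergence $n^{-1/2}$, determines the bias only up to $\Ord(n^{-1})$, which is the size of
the term we seek. We know of no general formula for that term outside the regular case.

In this paper we derive such a formula. It holds for every closed parameter set inside a compact smooth
model and for every lower semicontinuous penalty satisfying a growth bound. No convexity, smoothness or
tangent cone is required of the set, and the error is $\Ord(n^{-3/2})$ with a constant that does not depend on it. The errors
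may be independent and elliptical, or normal and dependent. The formula contains those of \cite{PL}
and \cite{MFP}, and it is not obtained by adding the first-order boundary term to them. For
instance, on the boundary of one inequality constraint the $n^{-1}$ bias is the average of the regular
biases of the full and the restricted models. Since the estimator may jump as the data vary, we do not
expand it. We expand the maximized likelihood and recover the bias by an integration by parts.

The paper is organized as follows. Section~\ref{model} sets out the model and the assumptions.
Section~\ref{biases} derives the bias formula. Section~\ref{special} works out special cases and shows
that the remainder is sharp. Section~\ref{numerical} makes a comparison with exact biases, and
Section~\ref{conclusion} gives some final remarks.

\section{Model specification}\label{model}

Let $\bm{Y}=\vvec(\bm{Y}_1,\ldots,\bm{Y}_n)$ collect $n$ responses of dimension $q$, and let
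\begin{equation}\label{MainModel}
\bm{Y}=\bm{\mu}(\bth)+\bSig(\bth)^{1/2}\bm{u},\qquad \bm{u}=\vvec(\bm{u}_1,\ldots,\bm{u}_n).
\end{equation}
The vector $\bm{\mu}$ and the positive definite matrix $\bSig$ may depend on known covariates. They
are three times continuously differentiable on a neighborhood of a fixed compact convex set
$\Omega\subset\mathbb{R}^p$ with nonempty interior. The errors are of one of two kinds.
\begin{itemize}
\item[(N)] $\bm{u}\sim\mathcal{N}_{nq}(\bm{0},\bm{I})$. The matrix $\bSig$ need not be block diagonal.
\item[(E)] $\bSig$ is block diagonal with $q\times q$ blocks $\bSig_i$, and the $\bm{u}_i$ are independent
with a known positive $C^\infty$ spherical density $f_0$. Either each function
$(1+|\bz|)^{|\nu|}\partial^\nu\log f_0(\bz)$, $\nu\neq0$, is bounded, or each grows at most
polynomially and $f_0$ has moments of all orders.
\end{itemize}
Case (E) includes the Student $t$, Cauchy and contaminated normal laws. Write $\ell$ for the
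log-likelihood, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. We assume
that, for some constant $M$,
\begin{itemize}
\item[(A1)] $\|\bSig^{-1}\|$, $\|\bSig\|$, $\|\partial^\beta\bSig\|$ and the entries of
$\partial^\beta\bm{\mu}$ are bounded by $M$ on $\Omega$, for $1\le|\beta|\le3$;
\item[(A2)] $\Es_{\bth}\{\ell(\bth)-\ell(\bvt)\}\ge n|\bvt-\bth|^2/M$ for all $\bth,\bvt\in\Omega$.
\end{itemize}
These are uniform versions of the usual conditions, and they concern only the surrounding model indexed by $\Omega$.

The parameter space itself is an \emph{arbitrary closed set} $\Theta\subset\Omega$ containing the true
value $\bth$. We also allow a lower semicontinuous penalty $\rho:\Theta\to\mathbb{R}$ such that, for
some $L\ge1$,
\begin{itemize}
\item[(A3)] $\rho(\bvt)\ge\rho(\bth)-L(1+\sqrt n\,|\bvt-\bth|)$ for all $\bvt\in\Theta$.
\end{itemize}
The estimator $\widehat{\bth}$ is any measurable maximizer of $\ell-\rho$ over $\Theta$; for $\rho=0$
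it is the MLE. All of $\bth$, $\Theta$ and $\rho$ may vary with $n$. Condition (A3) holds with fixed
$L$ for AIC and for the lasso with weight $\Ord(\sqrt n)$, and with $L=\Ord(\log n)$ for BIC.
Compactness ensures that $\widehat{\bth}$ has a mean.

Singular parameterizations enter through $\Theta$. If $\bth=\bth(\bm{\lambda})$ for a structural
parameter $\bm{\lambda}$, we take for $\Theta$ the part of the closure of the image that lies in $\Omega$. The map need not be smooth
or injective, so $\bm{\lambda}$ may be unidentified or have singular information. For a normal random
sample, (A1) and (A2) hold when $\bth$ lists the common mean and the distinct covariances. Hence every mean and
covariance structure is covered, including factor analysis and structural equation models at all of their
singular points.

We use the standard notation $U_r$, $U_{rs}$, $U_{rst}$ for the derivatives of $\ell$ at $\bth$, and
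\[
\kappa_{r,s,t}=\Es(U_rU_sU_t),\qquad \kappa_{rs,t}=\Es(U_{rs}U_t),\qquad \kappa_{rst}=\Es(U_{rst}).
\]
The information matrix $\bK$ has entries $\Es(U_rU_s)=-\Es(U_{rs})$ and its inverse has entries
$\kappa^{r,s}$. By (A1) and (A2), the eigenvalues of $\bK/n$ are bounded away from zero and infinity. We
recall Bartlett's identity
\begin{equation}\label{Bartlett}
\kappa_{rst}+\kappa_{rs,t}+\kappa_{rt,s}+\kappa_{st,r}+\kappa_{r,s,t}=0.
\end{equation}
A vector in place of an index means contraction, and a bullet marks a free index. Thus
$\kappa_{\bx\bx,\bz}=\sum\kappa_{rs,t}x_rx_sz_t$, and $\kappa_{\bx\bx,\bullet}$ is the vector with
entries $\kappa_{\bx\bx,t}$.

In case (N) the cumulants have simple matrix forms. Following \cite{PL}, let $\bm{a}_r,\bm{a}_{rs}$ and
$\bm{C}_r,\bm{C}_{rs}$ be the derivatives of $\bm{\mu}$ and $\bSig$, let the $r$th column of $\bm{F}$
stack $\bm{a}_r$ and $\vvec(\bm{C}_r)$, and let $\bm{H}={\rm diag}\{\bSig,2\bSig\otimes\bSig\}^{-1}$,
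so that $\bK=\FH\bm{F}$. Put
\[
\bm{g}(\bx)=\begin{pmatrix}\bm{a}_{\bx\bx}\\ \vvec(\bm{C}_{\bx\bx}+2\bm{a}_{\bx}\bm{a}_{\bx}^\top)\end{pmatrix},
\qquad
\bm{j}(\bx)=2\begin{pmatrix}\bm{C}_{\bx}\bSig^{-1}\bm{a}_{\bx}\\
\vvec(\bm{a}_{\bx}\bm{a}_{\bx}^\top+\bm{C}_{\bx}\bSig^{-1}\bm{C}_{\bx})\end{pmatrix}.
\]
Let $\bm{w}=\bm{Y}-\bm{\mu}(\bth)$ and let $\widetilde{\bm{w}}$ stack $\bm{w}$ and
$\vvec(\bm{w}\bm{w}^\top-\bSig)$. Differentiation gives $U_{\bx}=\bx^\top\FH\widetilde{\bm{w}}$ and
$U_{\bx\bx}-\Es U_{\bx\bx}=\{\bm{g}(\bx)-\bm{j}(\bx)\}^\top\bm{H}\widetilde{\bm{w}}$. The moments of
normal quadratic forms and (\ref{Bartlett}) then yield
\begin{equation}\label{normalcum}
\begin{gathered}
\kappa_{\bx,\bx,\bullet}=\FH\bm{j}(\bx),\qquad
\kappa_{\bx\bx,\bullet}=\FH\{\bm{g}(\bx)-\bm{j}(\bx)\},\\
\kappa_{\bx\bx\bx}=\bx^\top\FH\{2\bm{j}(\bx)-3\bm{g}(\bx)\}.
\end{gathered}
\end{equation}

The set and the penalty will enter the bias only through the following random vector. Let
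$\bZ\sim\mathcal{N}_p(\bm{0},\bK^{-1})$ and
\begin{equation}\label{Pi}
\bPi=\bPi(\bZ)=\mathop{\rm argmin}_{\bx\in\Theta-\bth}
\Bigl\{\tfrac12(\bZ-\bx)^\top\bK(\bZ-\bx)+\rho(\bth+\bx)\Bigr\}.
\end{equation}
We shall see that the minimizer is almost surely unique; elsewhere we fix a Borel selection. In case
(N), $\bPi$ is the restricted and penalized least-squares regression of $\bm{F}\bZ$ on $\bm{F}$ with weights
$\bm{H}$. Finally, define the cubic polynomial
\[
h(\bz)=\kappa_{\bz,\bz,\bz}-3\sum_{r,s}\kappa^{r,s}\kappa_{r,s,\bz}.
\]

\section{Biases of restricted and penalized estimates}\label{biases}

In this section we derive the bias of $\widehat{\bth}$. Lemmas~\ref{orders}--\ref{expansion} concern
the likelihood alone. Lemma~\ref{stability} shows that a small perturbation of the criterion moves its
maximizer little on average, whatever $\Theta$ and $\rho$ may be. An exact identity for the maximized
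likelihood then gains the further order that we need.

Put $\eps=n^{-1/2}$ and $\br{\bx}=(1+|\bx|^2)^{1/2}$. Until the statement of the theorem we use the
coordinate $\bx=\bK^{1/2}(\bvt-\bth)$, which ranges over $\Omega_n=\bK^{1/2}(\Omega-\bth)$. The true value
is now $\bm{0}$, the information is $\bm{I}$, $\bZ$ is standard normal, and the estimator is written
$\hx$. We subtract from $\ell$ and $\rho$ their values at $\bm{0}$. Constants, written $C$ or implied by
$\Ord(\cdot)$, may depend on $p,q,M,\Omega,f_0$ and on the orders of the moments and derivatives
involved. From Lemma~\ref{stability} on, they may also contain a power of $L$. They depend on nothing else.

For functions of the data $\bm{y}$, define
\[
D_r=\bigl\{\bm{a}_r+\tfrac12\bm{C}_r\bSig^{-1}(\bm{y}-\bm{\mu})\bigr\}^\top\nabla_{\bm{y}},
\qquad r=1,\ldots,p,
\]
where $\bm{\mu}$, $\bSig$ and their derivatives $\bm{a}_r$, $\bm{C}_r$ are evaluated at the true value. These are sample-space
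derivatives of the kind used by \cite{FraserReid}. Differentiating the density of $\bm{Y}$ shows
that the divergence of this vector field times the density equals $-U_r$ times the density. Hence
\begin{equation}\label{ibp}
\Es(D_rG)=\Es(U_rG)
\end{equation}
whenever $G$ is locally Lipschitz in $\bm{y}$ and $G,D_rG\in L^2$. To justify the integration by parts,
multiply $G$ by a smooth cutoff $\zeta(\bm{y}/R)$ and let $R\to\infty$. The field grows linearly, so
$D_r\zeta(\bm{y}/R)$ tends to zero boundedly.

Write $G\in\DD(\delta)$ if $G$ is smooth in $\bm{y}$ and $D_{r_1}\cdots D_{r_j}G$ has $L^k$ norm
$\Ord(\delta)$ for all $j\ge0$ and $k\ge1$. For arrays this is meant entrywise. By H\"older's
inequality, $\DD(\delta)\DD(\delta')\subset\DD(\delta\delta')$.

\begin{lema}\label{orders}
Let $X=D_{r_1}\cdots D_{r_j}\partial^\beta\ell(\bx)$, where $j\ge0$, $1\le|\beta|\le3$ and
$\bx\in\Omega_n$, and let $m=j+|\beta|$. Then $\Es X=\Ord(\eps^{m-2})$ and
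$X-\Es X\in\DD(\eps^{m-1})$. Moreover,
$\Es\,\partial^\beta\ell(\bx)-\Es\,\partial^\beta\ell(\bm{0})=\Ord(\eps^2|\bx|)$ if $|\beta|=3$.
\end{lema}

\begin{proof}
In case (N), $X=c+\bm{b}^\top\bm{w}+\bm{w}^\top\bm{A}\bm{w}$ with $|c|\le Cn\eps^m$,
$|\bm{b}|\le C\sqrt n\,\eps^m$ and $\|\bm{A}\|\le C\eps^m$. For $j=0$ this follows from (A1), and each
$D_r$ preserves the form while raising $m$ by one. Thus $X$ has mean $\Ord(n\eps^m)$ and standard
deviation $\Ord(\sqrt n\,\eps^m)$. The latter bound holds for every $L^k$ norm of $X-\Es X$, because these norms are
equivalent on Gaussian polynomials of degree two, with constants free of the dimension.

In case (E), let $\bz_i=\bSig_i(\bx)^{-1/2}\{\bm{Y}_i-\bm{\mu}_i(\bx)\}$, so that
$\br{\bz_i}\le C\br{\bm{u}_i}$. Applying $l$ of the derivatives in $X$ to $\bz_i$ gives an affine function
of $\bz_i$ with coefficients $\Ord(\eps^l)$. Hence $X$ is a sum of $n$ independent terms, the $i$th being
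a linear combination, with coefficients $\Ord(\eps^m)$, of $1$ and of functions
$\bz_i^\gamma\partial^\nu\log f_0(\bz_i)$ with $\nu\ne0$ and $|\gamma|\le|\nu|\le m$. Each term has $L^k$
norm $\Ord(\eps^m)$, and the Marcinkiewicz--Zygmund inequality gives the same bounds as before. In both
cases, further operators $D_r$ produce variables of the same type with larger $m$. This proves the first
assertion.

For the second, regard $\Es\,\ell(\bx)$, which is minus a Kullback--Leibler divergence, as a smooth function of
$(\bm{\mu}(\bx),\bSig(\bx))$ and apply the chain rule. Third derivatives of $\bm{\mu}$ and $\bSig$ occur in
only one term, where they multiply the gradient of this function. The gradient vanishes at the true value, so
that term is $\Ord(n\eps^3\cdot\eps|\bx|)$. The other terms can be differentiated once more, with
derivatives $\Ord(n\eps^4)$.
\end{proof}

Let $\bU$ be the score vector, $J_{rs}=D_rU_s$, $S_{rs}=J_{rs}-\delta_{rs}$ and $V_{rs}=U_{rs}+\delta_{rs}$.
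By (\ref{ibp}) and Lemma~\ref{orders}, $\bU\in\DD(1)$, and each of the variables $S=S_{rs}$ and
$S=V_{rs}$ satisfies
\begin{equation}\label{Scond}
\Es S=0,\qquad S\in\DD(\eps),\qquad D_tS-\Es(U_tS)\in\DD(\eps^2).
\end{equation}
With $c_{rst}=\Es(U_tS_{rs})$, (\ref{ibp}) also gives
\begin{equation}\label{skew}
\kappa_{r,s,t}=\Es\{D_r(U_sU_t)\}=c_{rst}+c_{rts}.
\end{equation}
In particular, $\kappa_{r,s,t}$, $\kappa_{rs,t}$ and $\kappa_{rst}$ are all $\Ord(\eps)$. Let $\chi\in[0,1]$ be a fixed
smooth function of $\bm{J}$ that equals $1$ for $\|\bm{J}-\bm{I}\|\le1/4$ and $0$ for
$\|\bm{J}-\bm{I}\|\ge1/2$. By Markov's inequality, $\Pr(\|\bm{J}-\bm{I}\|\ge1/4)=\Ord(\eps^k)$ for
every $k$. Therefore $1-\chi\in\DD(\eps^k)$ for every $k$.

The next lemma is an Edgeworth expansion for measurable test functions. Its method is known: we combine
Stein's equation, solved as in \cite{Barbour}, with integration by parts; compare \cite{Nourdin},
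\cite{Bally} and \cite{FangLiu}.

\begin{lema}\label{edgeworth}
{\rm(a)} If $G\in\DD(1)$, then $|\Es\{\chi Gf(\bU)\}|\le C\int|f(\bz)|\,d\bz$ for integrable Borel $f$.

{\rm(b)} If $f$ is Borel, $|f(\bz)|\le\br{\bz}^m$ and $S$ satisfies {\rm(\ref{Scond})}, then, uniformly
in $f$,
\begin{align}
\Es\{Sf(\bU)\}&=\sum_t\Es(U_tS)\,\Es\{Z_tf(\bZ)\}+\Ord(\eps^2),\label{edge1}\\
\Es f(\bU)&=\Es\bigl[f(\bZ)\{1+h(\bZ)/6\}\bigr]+\Ord(\eps^2).\label{edge2}
\end{align}
\end{lema}

\begin{proof}
Call $G$ localized if it vanishes where $\|\bm{J}-\bm{I}\|>1/2$. Let $\bm{N}$ be a smooth compactly
supported function of $\bm{J}$ that equals $\bm{J}^{-1}$ for $\|\bm{J}-\bm{I}\|\le1/2$. Then
$\bm{N}-\bm{I}\in\DD(\eps)$. Since $D_r\{f(\bU)\}=\sum_sJ_{rs}\partial_sf(\bU)$, (\ref{ibp}) gives, for
localized $G\in\DD(\delta)$ and smooth $f$ with bounded derivatives,
\begin{equation}\label{ibp2}
\Es\{G\,\partial_sf(\bU)\}=\Es\{f(\bU)\,\mathcal{I}_sG\},\qquad
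\mathcal{I}_sG=\sum_r(U_r-D_r)(GN_{sr}).
\end{equation}
Here $\mathcal{I}_sG$ is again localized and in $\DD(\delta)$, and
$\mathcal{I}_sG-(U_s-D_s)G\in\DD(\eps\delta)$. Applying (\ref{ibp2}) $p+1$ times shows that
$\Es\{\chi G\exp({\rm i}\bm{\omega}^\top\bU)\}=\Ord(\br{\bm{\omega}}^{-p-1})$. Fourier inversion proves (a).

Each assertion in (b) bounds a weighted total variation norm of a signed measure, so it suffices to prove it for
$f\in C_c^\infty$. Put
\begin{align*}
f_r(\bz)&=\int_0^1\Es\,\partial_rf\bigl(a\bz+\sqrt{1-a^2}\,\bZ\bigr)\,da\\
&=\int_0^1\Es\bigl\{Z_rf\bigl(a\bz+\sqrt{1-a^2}\,\bZ\bigr)\bigr\}\frac{da}{\sqrt{1-a^2}}.
\end{align*}
These functions solve Stein's equation $f-\Es f(\bZ)=\sum_r(z_rf_r-\partial_rf_r)$. The second expression gives
$|f_r(\bz)|\le C\br{\bz}^m$. The first gives
\begin{equation}\label{hermite}
\Es f_r(\bZ)=\Es\{Z_rf(\bZ)\},\quad
\Es\{(Z_sZ_t-\delta_{st})f_r(\bZ)\}=\tfrac13\Es\{h_{rst}(\bZ)f(\bZ)\},
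\end{equation}
where $h_{rst}(\bz)=z_rz_sz_t-\delta_{rs}z_t-\delta_{rt}z_s-\delta_{st}z_r$. For localized $G\in\DD(1)$, Stein's equation,
(\ref{ibp}) and (\ref{ibp2}) yield
\begin{equation}\label{stein}
\Es\bigl[G\{f(\bU)-\Es f(\bZ)\}\bigr]
=\sum_r\Es\Bigl[f_r(\bU)\Bigl\{D_rG+\sum_s\mathcal{I}_s(GS_{rs})\Bigr\}\Bigr].
\end{equation}

We use (\ref{stein}) three times. Taking $G=\chi$ gives $\Es f(\bU)=\Es f(\bZ)+\Ord(\eps)$, which therefore
holds for all Borel functions of polynomial growth. Taking $G=\chi S$ gives
$\Es\{Sf(\bU)\}=\sum_r\Es(U_rS)\Es f_r(\bU)+\Ord(\eps^2)$, and (\ref{edge1}) follows from the first step and
(\ref{hermite}). Taking $G=\chi$ again and using both previous steps, we obtain
\begin{align*}
\Es f(\bU)-\Es f(\bZ)&=\sum_{r,s}\Es\{f_r(\bU)(U_sS_{rs}-c_{rss})\}+\Ord(\eps^2)\\
&=\sum_{r,s,t}c_{rst}\Es\{(Z_sZ_t-\delta_{st})f_r(\bZ)\}+\Ord(\eps^2).
\end{align*}
By (\ref{skew}), $\sum c_{rst}h_{rst}=h/2$, so (\ref{hermite}) gives (\ref{edge2}).
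\end{proof}

Call a random variable $W\ge1$ \emph{tame} if, for every $k$,
\[
\Es W^k\le C\qquad\mbox{and}\qquad
\Es\{\chi W^kf(\bU)\}\le C\int f(\bz)\,d\bz\quad\mbox{for all Borel }f\ge0.
\]
Sums, products and powers of tame variables are tame. By Lemma~\ref{edgeworth}(a), so is $\br{G}$ for
$G\in\DD(1)$. Define
\[
\Delta(\bx)=\ell(\bx)-\bU^\top\bx+\tfrac12|\bx|^2,\qquad
P(\bx)=\tfrac12\bx^\top\bm{V}\bx+\tfrac16\kappa_{\bx\bx\bx}.
\]

\begin{lema}\label{expansion}
There is a tame $W$ such that, for all $\bx\in\Omega_n$ and all $r$,
\begin{align}
\ell(\bx)&\le-|\bx|^2/C+W\br{\bx}^{3/2},\label{L1}\\
|\nabla\Delta(\bx)|&\le\eps W\br{\bx}^3,\label{L2}\\
|\Delta(\bx)-P(\bx)|&\le\eps^2W\br{\bx}^5,\label{L3}\\
\bigl|D_r\ell(\bx)-(\bm{J}\bx)_r-\tfrac12\kappa_{\bx\bx,r}\bigr|&\le\eps^2W\br{\bx}^4.\label{L4}
\end{align}
\end{lema}

\begin{proof}
Suppose that a $C^1$ random field $R(\bx)$ and its gradient lie in $\DD(\br{\bx}^m)$, uniformly on
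$\Omega_n$. The sets $\Omega_n$ satisfy the cone condition with one fixed cone. For $k>p$, the
norm of the Sobolev embedding $W^{1,k}\subset L^\infty$ depends only on that cone, $p$ and $k$
\citep[Theorem~4.12]{Adams}. For even $k>2p$ we therefore have
\[
\sup_{\bx\in\Omega_n}\biggl|\frac{R(\bx)}{\br{\bx}^{m+1/2}}\biggr|^k
\le C\int_{\Omega_n}\frac{R(\bx)^k+|\nabla R(\bx)|^k}{\br{\bx}^{km}}\,\br{\bx}^{-k/2}\,d\bx .
\]
The fraction on the right is in $\DD(1)$ and $\br{\bx}^{-k/2}$ is integrable. By Lemma~\ref{edgeworth}(a) and
Fubini's theorem, $|R(\bx)|\le W\br{\bx}^{m+1/2}$ with $W$ tame.

We apply this to four fields, using Lemma~\ref{orders} and Taylor's formula with integral remainder.
First, $\ell-\Es\ell$ vanishes at $\bm{0}$ and has gradient in $\DD(1)$. Taking $m=1$ and using (A2) gives
(\ref{L1}). Second, $\nabla\Delta/\eps$ vanishes at $\bm{0}$ and has derivatives in $\DD(\br{\bx})$, so
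$m=2$ gives (\ref{L2}). Third, $(\Delta-P)/\eps^2$ vanishes at $\bm{0}$ with its first two derivatives and has third
derivatives in $\DD(\br{\bx})$, so $m=4$ gives (\ref{L3}). Last, the field in (\ref{L4}), divided by
$\eps^2$, vanishes at $\bm{0}$ with its gradient. Its second derivatives at $\bm{0}$ and its third derivatives
everywhere are in $\DD(1)$, so $m=3$ gives (\ref{L4}).
\end{proof}

We now bring in the set and the penalty. With $\bx$ ranging over the image of $\Theta$, let
\[
Q_{\bz}(\bx)=\bz^\top\bx-\tfrac12|\bx|^2-\rho(\bx),\qquad \psi(\bz)=\max_{\bx}Q_{\bz}(\bx).
\]
The function $\psi$ is convex whatever $\Theta$ is, an observation that \cite{Asplund} used for metric
projections. Every maximizer is a subgradient, so $\bPi(\bz)$ is unique for almost every $\bz$. From
$Q_{\bz}(\bm{0})=0$ and (A3),
\begin{equation}\label{growth}
|\bPi(\bz)|\le CL\br{\bz},\qquad 0\le\psi(\bz)\le CL^2\br{\bz}^2.
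\end{equation}
Put $\ox=\bPi(\bU)$ and $d=|\hx-\ox|$.

\begin{lema}\label{stability}
The variables $\br{\hx}$ and $\br{\ox}$ are tame, and $\Es(Wd)=\Ord(\eps)$ for every tame $W$.
\end{lema}

\begin{proof}
Since $\ell(\hx)-\rho(\hx)\ge0$, (\ref{L1}) and (A3) bound $\br{\hx}$ by $C(W+L)^2$, with $W$ as in
Lemma~\ref{expansion}. Together with (\ref{growth}), this proves the first assertion.

Now let $W$ be any tame variable. After enlarging it, (\ref{L2}) and the convexity of $\Omega_n$ give
\begin{equation}\label{lip}
|\Delta(\hx)-\Delta(\ox)|\le\eps Wd.
\end{equation}
As $\hx$ maximizes $Q_{\bU}+\Delta$, it follows that $Q_{\bU}(\hx)\ge\psi(\bU)-\eps Wd$. Choose a signed
coordinate vector $\bm{v}$ with $\bm{v}^\top(\hx-\ox)\ge d/\sqrt p$. For $\eta>0$,
\[
\psi(\bU+\eta\bm{v})\ge\psi(\bU)-\eps Wd+\eta\bm{v}^\top\hx,\qquad
\psi(\bU-\eta\bm{v})\ge\psi(\bU)-\eta\bm{v}^\top\ox .
\]
Let $\Gamma_\eta(\bz)$ be the sum, over the $p$ coordinate vectors $\bm{v}$, of the nonnegative second differences
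$\psi(\bz+\eta\bm{v})+\psi(\bz-\eta\bm{v})-2\psi(\bz)$. Adding the two inequalities shows that
\begin{equation}\label{dbound}
d\le2\sqrt p\;\Gamma_\eta(\bU)/\eta\qquad\mbox{whenever }\eta\ge2\sqrt p\,\eps W.
\end{equation}
In the integral $\int\Gamma_\eta(\bz)\br{\bz}^{-p-3}d\bz$, move the differences onto the weight. By
(\ref{growth}), the integral is at most $C\eta^2$ for $\eta\le1$. Since $W^4\br{\bU}^{p+3}$ is tame, we conclude that
\[
\Es\{\chi W^4\Gamma_\eta(\bU)\}\le C\eta^2,\qquad 0<\eta\le1.
\]

Let $\eta_j=2\sqrt p\,\eps(j+1)$ for $j\ge1$. If $\eta_j\le1$, this bound and (\ref{dbound}) give
\[
\Es\bigl(\chi Wd\,1_{\{j\le W<j+1\}}\bigr)
\le\frac{2\sqrt p}{j^3\eta_j}\Es\{\chi W^4\Gamma_{\eta_j}(\bU)\}\le\frac{C\eps}{j^2}.
\]
The sum over these $j$ is $\Ord(\eps)$. The rest of $\Es(Wd)$ comes from the events $\{\chi<1\}$ and
$\{2\sqrt p\,\eps(W+1)>1\}$. Both have probability $\Ord(\eps^2)$, so they contribute $\Ord(\eps)$ by the
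Cauchy--Schwarz inequality.
\end{proof}

Lemma~\ref{stability} bounds $\Es(\hx-\ox)$ by $\Ord(\eps)$. We need its value to within $\Ord(\eps^2)$.
Consider the maximized criterion $\Lambda=\ell(\hx)-\rho(\hx)$. Both $\Lambda$ and $\psi(\bU)$ are maxima
of smooth functions of $\bm{y}$ that are locally Lipschitz uniformly in $\bx$. They are thus locally
Lipschitz, and differentiable almost everywhere. Where such a maximum is differentiable, it has the same
gradient as any member of the family that attains it. Hence, almost surely,
\[
D_r\Lambda=(D_r\ell)(\hx),\qquad D_r\{\psi(\bU)\}=(\bm{J}\ox)_r .
\]
All these variables are in $L^2$ by Lemmas~\ref{expansion} and~\ref{stability}, so (\ref{ibp}) gives the
exact identity
\begin{equation}\label{key}
\Es\{(D_r\ell)(\hx)-(\bm{J}\ox)_r\}=\Es\bigl[U_r\{\Lambda-\psi(\bU)\}\bigr].
\end{equation}

On the right, optimality gives $\Delta(\ox)\le\Lambda-\psi(\bU)\le\Delta(\hx)$. By (\ref{L3}) and
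(\ref{lip}), for some tame $W$,
\[
|\Lambda-\psi(\bU)-P(\ox)|\le W(\eps d+\eps^2).
\]
On the left, (\ref{L4}), $\bm{J}-\bm{I}\in\DD(\eps)$ and $\kappa_{st,r}=\Ord(\eps)$ give, for some tame $W$,
\[
\bigl|(D_r\ell)(\hx)-(\bm{J}\ox)_r-(\hx-\ox)_r-\tfrac12\kappa_{\ox\ox,r}\bigr|\le W(\eps d+\eps^2).
\]
In both bounds $d$ carries a factor $\eps$. By Lemma~\ref{stability}, these errors contribute
$\Ord(\eps^2)$ to (\ref{key}), and therefore
\[
\Es\,\hx=\Es\,\ox+\Es\{\bU P(\ox)\}-\tfrac12\Es\,\kappa_{\ox\ox,\bullet}+\Ord(\eps^2).
\]
Every term on the right is the mean of a Borel function of $\bU$ of polynomial growth, possibly multiplied by one
$V_{st}$. Apply (\ref{edge1}) to the terms containing $V_{st}$ and (\ref{edge2}) to the others. As the
third-order cumulants are $\Ord(\eps)$, the result is
\[
\Es\,\hx=\Es\Bigl\{\bPi+\tfrac16h(\bZ)\bPi+\tfrac12\kappa_{\bPi\bPi,\bZ}\bZ
+\tfrac16\kappa_{\bPi\bPi\bPi}\bZ-\tfrac12\kappa_{\bPi\bPi,\bullet}\Bigr\}+\Ord(\eps^2).
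\]
Lemmas~\ref{edgeworth} and~\ref{stability} also give $\Es(\hx\hx^\top)=\Es(\bPi\bPi^\top)+\Ord(\eps)$ and
$\Es|\hx|^3=\Ord(1)$, so Taylor's formula handles smooth functions of the estimator. Returning to the
original coordinates multiplies $\hx$ by $\bK^{-1/2}=\Ord(\eps)$. We have proved the following result.

\begin{teorema}
Consider model {\rm(\ref{MainModel})} under {\rm(N)} or {\rm(E)}, and assume {\rm(A1)--(A3)}. With
$\bZ\sim\mathcal{N}_p(\bm{0},\bK^{-1})$ and $\bPi$ as in {\rm(\ref{Pi})}, let $\bB_{1/2}=\Es(\bPi)$ and
\begin{equation}\label{B1}
\bB_1=\tfrac16\Es\{h(\bZ)\bPi\}
+\tfrac12\Es\bigl\{(\bZ\bZ^\top-\bK^{-1})\kappa_{\bPi\bPi,\bullet}\bigr\}
+\tfrac16\Es(\kappa_{\bPi\bPi\bPi}\bZ).
\end{equation}
Then
\begin{equation}\label{main}
\bigl|\Es(\widehat{\bth})-\bth-\bB_{1/2}-\bB_1\bigr|\le CL^{c}\,n^{-3/2},
\end{equation}
where $C$ and $c$ depend only on $p,q,M,\Omega$ and $f_0$, and not on $n$, $\bth$, $\Theta$ or $\rho$.
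Moreover, for a fixed $C^3$ function $\gamma$ on $\Omega$, and with the same uniformity,
\begin{equation}\label{functional}
\Es\,\gamma(\widehat{\bth})-\gamma(\bth)=\nabla\gamma^\top(\bB_{1/2}+\bB_1)
+\tfrac12\Es(\bPi^\top\nabla^2\gamma\,\bPi)+\Ord(L^cn^{-3/2}),
\end{equation}
the derivatives being taken at $\bth$.
\end{teorema}

For fixed $L$, $\bB_{1/2}=\Ord(n^{-1/2})$ is the bias predicted by first-order theory and
$\bB_1=\Ord(n^{-1})$ is the second-order bias. The three terms of (\ref{B1}) come from the skewness of
the score, the dependence between the score and the observed information, and the cubic term of the expected
log-likelihood. They involve the same cumulants as the regular theory. In the normal model, (\ref{normalcum})
expresses them through $\bm{F}$, $\bm{H}$ and the first two derivatives of $\bm{\mu}$ and $\bSig$. What
remains is a $p$-dimensional normal integral of a polynomial in $\bZ$ and the least-squares solution $\bPi$.

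\section{Special models}\label{special}

We now evaluate (\ref{B1}) in some cases of interest. In this section $L$ is fixed and $\bth$ stays at a fixed
positive distance from the boundary of $\Omega$, though not from that of $\Theta$. The restrictions and penalties below are
defined on all of $\mathbb{R}^p$, and we ignore $\Omega$ in computing $\bPi$. By (\ref{growth}), this changes
$\bB_{1/2}$ and $\bB_1$ by exponentially small amounts.

Call a direction $\bm{v}$ free if the set and the penalty are invariant under translation along $\bm{v}$.
For such a direction,
\begin{equation}\label{free}
\bm{v}^\top\bK\bB_{1/2}=0,\qquad
\bm{v}^\top\bK\bB_1=\Es\bigl(\kappa_{\bm{v}\bPi,\bZ}+\tfrac12\kappa_{\bm{v}\bPi\bPi}\bigr).
\end{equation}
Indeed, choose coordinates in which $\bK=\bm{I}$ and $\bm{v}$ is the $r$th coordinate vector. Then $\Pi_r=Z_r$,
and the other coordinates of $\bPi$ do not depend on $Z_r$. The first term of (\ref{B1}) contributes
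$\Es\{h(\bZ)Z_r\}/6=0$, and integration by parts in $Z_r$ in the other two gives (\ref{free}).

First, consider the regular case, in which all directions are free and $\bPi=\bZ$. Then $\bB_{1/2}=\bm{0}$
and $\bB_1$ equals
\[
\bB=\bK^{-1}\sum_{s,t}\kappa^{s,t}\bigl(\kappa_{\bullet s,t}+\tfrac12\kappa_{\bullet st}\bigr).
\]
This is the expression of \cite{CoxSnell}, which \cite{MFP} evaluate for elliptical errors. In case (N),
(\ref{Bartlett}) and (\ref{normalcum}) turn it into
\[
\bB=(\FH\bm{F})^{-1}\FH\bm{\xi},\qquad \bm{\xi}=-\tfrac12\Es\,\bm{g}(\bZ).
\]
This is the theorem of \cite{PL}, here with a uniform error bound and without independence.

As a second case, let $\bth=(\bm{\beta}^\top,\bm{\sigma}^\top)^\top$, $\bm{\mu}=\bm{\mu}(\bm{\beta})$ and
$\bSig=\bSig(\bm{\sigma})$, and suppose that the set and the penalty involve only $\bm{\sigma}$. By the symmetry
$\bm{u}\mapsto-\bm{u}$, cumulants with exactly one index in $\bm{\beta}$ vanish. Thus $\bK$ is block
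diagonal, $\bPi_{\bm{\beta}}=\bZ_{\bm{\beta}}$, and $\bPi_{\bm{\sigma}}$ is a function of $\bZ_{\bm{\sigma}}$.
Take $\bm{v}$ in the $\bm{\beta}$ block in (\ref{free}). Terms with two indices in $\bm{\sigma}$ have zero
coefficients, and terms with one have zero mean by independence. Hence the $\bm{\beta}$ block of $\bB_{1/2}$ vanishes and that of $\bB_1$ is
the regular one, $\bB_{\bm{\beta}}$. Since $n\bB$ involves only two derivatives of $\bm{\mu}$ and $\bSig$, it
is uniformly Lipschitz in $\bth$. As $\Es|\widehat{\bth}-\bth|=\Ord(n^{-1/2})$, we obtain
\begin{equation}\label{corrected}
\Es\bigl\{\widehat{\bm{\beta}}-\bB_{\bm{\beta}}(\widehat{\bth})\bigr\}=\bm{\beta}+\Ord(n^{-3/2}).
\end{equation}
The usual correction of the regression coefficients therefore remains uniformly valid when the covariance structure
is at or near a boundary or a singularity, or is selected by AIC.

Next, return to the general parameterization and suppose that the set and the penalty involve only
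$\theta_1$. Let $s=(\kappa^{1,1})^{1/2}$, let $\be$ be the first column of $\bK^{-1}/s$, and put
$X=Z_1/s\sim\mathcal{N}(0,1)$. Then $\bPi=\bZ+(T-X)\be$, where $T$ minimizes
$\frac12(X-a)^2+\rho(\theta_1+sa)$ over the admissible $a$. Let $w=\Es(XT)$. Let $\bB^0$ be the regular
bias in the model where $\theta_1$ is known, with zero as its first entry. Then $\bB_{1/2}=\Es(T)\be$ and
\begin{equation}\label{one}
\bB_1=w\bB+(1-w)\bB^0+\tfrac12(\Es T^2-w)\bK^{-1}\kappa_{\bullet\be\be}+b\,\be,
\end{equation}
where
\begin{align*}
b={}&\tfrac16\kappa_{\be,\be,\be}\Es\{T(X^3-3X)\}
+\kappa_{\be\be,\be}\bigl[\tfrac12\Es\{T^2(X^2-1)\}-w\bigr]\\
&+\tfrac16\kappa_{\be\be\be}\Es(T^3X-3T^2).
\end{align*}
To verify this, use a $\bK$-orthonormal basis whose first vector is $\be$, so that
$\bPi=(T,Z_2,\ldots,Z_p)^\top$. For $r\ge2$, (\ref{free}) shows that the $r$th coordinate of $\bB_1$ is
$B^0_r+w\kappa_{r1,1}+\frac12\kappa_{r11}\Es T^2$. By (\ref{B1}), the first coordinate is
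\begin{multline*}
w\sum_{t\ge2}\bigl(\kappa_{1t,t}+\tfrac12\kappa_{1tt}\bigr)+\tfrac16\kappa_{1,1,1}\Es\{T(X^3-3X)\}\\
+\tfrac12\kappa_{11,1}\Es\{T^2(X^2-1)\}+\tfrac16\kappa_{111}\Es(T^3X).
\end{multline*}
These are the coordinates of (\ref{one}).

For the constraint $\theta_1\ge0$ we have $T=\max(X,-\tau)$ with $\tau=\theta_1/s$. Let $\varphi$ and $\Phi$
be the standard normal density and distribution function, and let $m(\tau)=\varphi(\tau)-\tau\Phi(-\tau)$.
Then $\Es T=m(\tau)$, $w=\Phi(\tau)$ and $\Es T^2-w=-\tau m(\tau)$. Evaluating $b$ in the same way, we find that,
uniformly in $\tau\ge0$,
\begin{align}\label{boundary}
\begin{split}
\Es(\widehat{\bth})-\bth={}&m(\tau)\be+\Phi(\tau)\bB+\Phi(-\tau)\bB^0
-\tfrac12\tau m(\tau)\bK^{-1}\kappa_{\bullet\be\be}\\
&-\bigl\{\tau\varphi(\tau)\bigl(\tfrac16\kappa_{\be,\be,\be}+\kappa_{\be\be,\be}\bigr)
+\tfrac12\tau^2\Phi(-\tau)\kappa_{\be\be\be}\bigr\}\be+\Ord(n^{-3/2}).
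\end{split}
\end{align}
As $\tau$ grows, (\ref{boundary}) approaches the regular formula. On the boundary it becomes
\begin{equation}\label{average}
\Es(\widehat{\bth})-\bth=\frac{\be}{\sqrt{2\pi}}+\frac{\bB+\bB^0}{2}+\Ord(n^{-3/2}).
\end{equation}

If instead AIC decides whether to set $\theta_1$ to zero, then $\rho=1_{\{\theta_1\ne0\}}$, and (\ref{one})
holds with $T=(X+\tau)1_{\{(X+\tau)^2>2\}}-\tau$. At $\theta_1=0$ we have $\Es T=0$ and $\Es T^2=w$, while $b$ is
a multiple of $\kappa_{\be,\be,\be}+3\kappa_{\be\be,\be}+\kappa_{\be\be\be}$, which vanishes by
(\ref{Bartlett}). The bias after selection is then
\[
w\bB+(1-w)\bB^0+\Ord(n^{-3/2}),\qquad w=\Pr(\chi^2_3>2)\approx0.572.
\]
The larger model receives this weight although it is selected with limiting probability
$\Pr(\chi^2_1>2)\approx0.157$.

Finally, we show that the order of the remainder in (\ref{main}) is attained. Let
$Y_i\sim\mathcal{N}(0,1+\theta)$ be independent, with $\Omega=[-1/2,1]$, $\Theta=[0,1]$ and $\theta=0$. Here
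$B=B^0=0$, and (\ref{average}) gives $B_{1/2}+B_1=(\pi n)^{-1/2}$. Up to an exponentially small term, the
exact bias is
\[
\Es(\chi^2_n/n-1)_+=\frac{(n/2)^{n/2}\exp(-n/2)}{\Gamma(n/2+1)}
=\frac1{\sqrt{\pi n}}\Bigl\{1-\frac1{6n}+\Ord(n^{-2})\Bigr\},
\]
by Stirling's formula. The remainder is thus of exact order $n^{-3/2}$.

\section{A numerical illustration}\label{numerical}

We take the errors-in-variables model of \cite{Fuller}, which \cite{PL} use in their simulations:
\[
Y_i=\alpha+\beta x_i+e_i,\qquad X_i=x_i+u_i.
\]
Here $x_i$, $e_i$ and $u_i$ are independent and normal with variances $\sigma_x^2\ge0$, $\sigma^2\ge0$ and
$\sigma_u^2>0$, the last being known, and ${\rm Var}(Y_i)>0$. The model has a boundary at $\sigma^2=0$. It is
singular at $\sigma_x^2=0$, where $\beta$ is not identified.

Parameterize the bivariate normal law by $\theta_1={\rm Var}(X_i\mid Y_i)-\sigma_u^2$, the slope $\theta_2$
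of $X_i$ on $Y_i$, $\theta_3={\rm Var}(Y_i)$ and the two means. Then
\[
\theta_1=\frac{\sigma_x^2\sigma^2}{\beta^2\sigma_x^2+\sigma^2},\qquad
\sigma_x^2=\theta_1+\theta_2^2\theta_3,
\]
and the model is exactly the set $\theta_1\ge0$. Both kinds of nonregular point lie on $\theta_1=0$.

Put $v=\theta_1+\sigma_u^2$. The parameter $\theta_1$ is orthogonal to the others, $s=v\sqrt{2/n}$, the first entry of
$\bB$ is $-2v/n$, and $(\kappa_{1,1,1},\kappa_{11,1},\kappa_{111})=(1,-1,2)\,n/v^3$. Formula
(\ref{boundary}) becomes
\begin{equation}\label{eiv}
\frac{\Es(\widehat\theta_1)-\theta_1}{v}
=\sqrt{\frac2n}\,m(\tau)-\frac2n\Bigl\{\Phi(\tau)+\frac{\tau\varphi(\tau)}3\Bigr\}+\Ord(n^{-3/2}).
\end{equation}
At the singular point $\sigma_x^2=0$, (\ref{functional}) then gives
$\Es(\widehat\sigma_x^2)=\sigma_u^2/\sqrt{\pi n}+\Ord(n^{-3/2})$. The regular expression
$-(\sigma_x^2+\sigma_u^2)/n$ has the wrong sign and the wrong order there.

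In this model the exact bias is available. When $\theta_1\ge0$ is the only restriction, $\widehat\theta_1$ is
distributed as $(v\chi^2_{n-2}/n-\sigma_u^2)_+$. For $n=18$ and $\lambda=9-3\tau$, the left side of
(\ref{eiv}) therefore equals
\[
\frac{\exp(-\lambda)}{9}\sum_{k=0}^7(8-k)\frac{\lambda^k}{k!}-\frac\tau3 .
\]
Table~\ref{tab} compares this value with four approximations. Formula (\ref{eiv}) is within $0.004$ of it at
each of the values of $\tau$ shown. The regular formula fails near the boundary, the first-order term is inaccurate
throughout, and their sum is off by $0.06$ on the boundary.

\begin{table}[!htp]
\begin{center}
\caption{Bias of $\widehat\theta_1$ divided by $v$, for $n=18$ and $\theta_1$ at $\tau$ standard errors
from the boundary.}\label{tab}
\begin{tabular}{lrrrr}\hline
 & $\tau=0$ & $\tau=0.5$ & $\tau=1$ & $\tau=2$\\\hline
Exact & $0.081$ & $-0.015$ & $-0.076$ & $-0.111$\\
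Formula (\ref{eiv}), $\bB_{1/2}+\bB_1$ & $0.077$ & $-0.017$ & $-0.075$ & $-0.110$\\
Regular formula, $\bB$ & $-0.111$ & $-0.111$ & $-0.111$ & $-0.111$\\
First-order term, $\bB_{1/2}$ & $0.133$ & $0.066$ & $0.028$ & $0.003$\\
Their sum, $\bB_{1/2}+\bB$ & $0.022$ & $-0.045$ & $-0.083$ & $-0.108$\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{conclusion}

We have extended the second-order bias formula for multivariate regression with general parameterization
to arbitrary closed parameter sets and to nonsmooth penalties. One expression covers interior, boundary and
singular points and the transitions between them, with a uniform error whose order is sharp.

The result has two limitations. The model must lie inside a regular model of fixed dimension, and this can
fail, for example for the mean $\beta\exp(\gamma z)$ at $\beta=0$ with a continuous covariate $z$. Also,
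$\bB_{1/2}$ can change by its own order when $\bth$ moves by one standard error, so evaluating the formula at
$\widehat{\bth}$ does not in general remove the bias near a nonregular point; see \cite{Hirano} for related
impossibility results. Equation (\ref{corrected}) identifies a common situation in which the correction does
remain valid.

\end{document}
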